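# Freight Car Dispatching under a Timetable with Slack

Claude

*Autonomous unpublished manuscript*

**Abstract**

In freight car dispatching, empty cars are assigned to demands under a timetable, and car types substitute one another at different exchange rates. The 4-approximation of Engels and Schrader covers a single 2-for-1 rule and assumes that the timetable permits every repair the algorithm needs. We treat arbitrary timetables with metric costs, $k$ car types and rates between $1/q$ and $q$. Our benchmark is the cheapest dispatching of *slack* $s$, which is assumed to exist: in it, every car would still be in time if it were sent via any location that stretches its trip by a factor of at most $s$. For fixed $k$, $q$ and $\varepsilon$ we give randomized algorithms, polynomial in the input size and the number $n$ of cars, which violate no deadline and no demand and leave at most $\varepsilon n$ cars undisposed. In every metric, slack $O(\varepsilon^{-1}\log(kq/\varepsilon))$ suffices, at cost factor $O(\log(kq/\varepsilon))$. For $k\ge3$ and small $\varepsilon$, slack $\Omega(\varepsilon^{-1}\log k)$ and cost factor $\Omega(\log k)$ are necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On networks which exclude a fixed minor or have bounded doubling dimension, both slack and cost factor drop to $1+\varepsilon$. Disposing all cars remains NP-hard on planar networks for every constant slack.

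*Keywords:* transportation, dispatching, timetable, generalized assignment, complexity, approximation, resource augmentation

## 1. Introduction

A cargo railway has to bring its empty cars to the customers who have ordered them. Two side constraints make this difficult. Orders can be filled by different car types at different exchange rates, and cars can only move on scheduled trains.

Engels and Schrader [8] showed that the resulting problem is NP-complete. For the 2-for-1 rule of their application they round a half-integral flow and then move the surplus cars to other customers. This gives a 4-approximation if the timetable allows all these moves. Without that assumption, they show that the cost of their repair heuristic is unbounded. The rounding of Shmoys and Tardos [17] works for every timetable, but may give every demand one car too many. We ask how much room a timetable must leave for a guarantee without such violations. The answer does not grow with the size of the network. It is governed by the logarithm of the number of car types.

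After the definitions below, Section 2 proves the lower bounds. Section 3 introduces a linear program in which small districts exchange cars through a few yards, and shows how to round it under any timetable. Section 4 constructs districts and yards in arbitrary metrics, and Section 5 does so for minor-free and doubling networks.

Slack generalizes speed augmentation, which was introduced for scheduling in [12] and used for routing with time windows in [10]. Related assignment problems without a timetable can be solved exactly for fixed numbers of suppliers and commodities [11]. Uniform capacitated $k$-median has a polynomial approximation scheme in the plane and a quasi-polynomial one in doubling metrics [5]. We are not aware of an earlier result of the present kind for substitution under a timetable. Borrowed techniques are credited where they are used.

We follow the model of [8], with supplies split into $n$ single cars. The locations form a finite metric space $(X,r)$. Car $i$ has a location $l_i$, a type $t_i\in\{1,\dots,k\}$ and an availability time $c_i$. Demand $j$ has a location $l_j$, a type $t_j$, a deadline $c_j$ and a size $n_j$. Each car type $t$ which is allowed for $j$ has a valency $v(t,t_j)\in[1/q,q]$, where $q\in\mathbb N$.

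The timetable is an arbitrary finite set of train connections. Cars may wait, and connections may be composed. Let $a_i(h)$ be the earliest time at which car $i$ can be at location $h$. Let $z_j(h)$ be the latest time at which a car can start from $h$ and be at $l_j$ by time $c_j$. Car $i$ is *in time* for $j$ if $a_i(l_j)\le c_j$. This holds whenever $a_i(h)\le z_j(h)$ for some $h$. A car *matches* $j$ if it is allowed and in time.

A *partial dispatching* assigns some of the cars to matching demands, such that the valencies assigned to each $j$ sum to at most $n_j$. The other cars are *left over*. If there are none, the dispatching is *complete*. An assigned pair $(i,j)$ is a *trip* and costs $r(l_i,l_j)$. The trip has *slack* $s\ge1$ if

$$a_i(h)\le z_j(h)\qquad\text{for all } h\in X \text{ with } r(l_i,h)+r(h,l_j)\le s\cdot r(l_i,l_j). \tag{1}$$

A dispatching has slack $s$ if all its trips do. By $\mathrm{OPT}_s$ we denote the minimal cost of a complete dispatching of slack $s$. If trains run at any time and at constant speed, a trip has slack $s$ as soon as it would be in time on trains which are $s$ times slower. Slack is required only of the benchmark. Our dispatchings obey the given timetable.

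Polynomial time means polynomial in the input size and $n$, for fixed $k$, $q$ and $\varepsilon$. The exponents are large, and we make no claim of practical efficiency.

## 2. Complexity of Dispatching with Slack

We reduce from the following problem.

> [3DM-3] Given disjoint sets $A,B,C$ of size $m$ and triples $T\subseteq A\times B\times C$, such that each element lies in one to three triples. Find a largest set of disjoint triples.

There is a constant $\gamma>0$ such that it is NP-hard to distinguish instances with $m$ disjoint triples from those with at most $(1-\gamma)m$ [16]. Deciding whether there are $m$ disjoint triples is NP-hard even if the incidence graph of elements and triples is planar [7].

Let $k\ge3$ and $s\in\mathbb N$. Put $g=\max\{1,\lfloor\log_2(k/36)\rfloor\}$ and $p=\lceil s/g\rceil$. We give each element a car type. The sets $A,B,C$ use disjoint sets of types, and elements within distance $g+2$ in the incidence graph get different types. For $g=1$ three types suffice. Otherwise a greedy colouring needs at most $3\cdot3\cdot2^{g+2}\le k$ types.

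The network is the incidence graph with each edge replaced by a path of $p$ unit edges. The *star* of an element is the union of the paths to its triples. Cars and demands extend the construction of [15]:

- Each element of $B\cup C$ supplies one car of its type. An element of $A$ which lies in $d$ triples supplies $d-1$ cars of its type.
- Each triple is a demand of size 1. It allows the type of its $A$-element with valency 1 and the types of its other two elements with valency $\frac12$.
- Each inner vertex of a path in the star of $e$ holds one car of the type of $e$ and a demand for one car of that type.

All cars are available at time 0 and all deadlines are $s$. Trains traverse each edge in unit time, starting at each of the times $0,\dots,s-1$. Thus a trip is in time if and only if its length is at most $s$. The instance has $n\le9pm$ cars and uses only the rates 1-for-1 and 2-for-1.

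**Lemma 1.** *If there are $m$ disjoint triples, there is a complete dispatching of slack $s$ and cost at most $n$. If some partial dispatching sends all but $u$ cars to demands in their own stars, there are at least $m-7u$ disjoint triples.*

Proof: Given $m$ disjoint triples, send the cars of $B\cup C$ to them and the cars of $A$ to the other triples. Realize each of these moves by shifting the cars on its path by one edge. All other cars stay where they are. Every trip has length at most 1 and hence slack $s$.

Conversely, call an element *spoiled* if a car of its star is among the $u$ exceptions. For an unspoiled element, the inner demands of its star hold at most as many cars as the inner vertices supply. So an unspoiled element of $A$ fills all but at most one of its triples. For each unspoiled element of $B\cup C$ we can mark one car of its star which arrives at one of its triples.

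At least $2m-u$ cars are marked, and at most $6u$ of them lie in triples whose $A$-element is spoiled. The others lie in at most $m$ triples with distinct $A$-elements. At least $m-7u$ of these triples hold two marked cars, and those triples are disjoint. □

**Theorem 2.** *There is a constant $\gamma'>0$ such that for all $k\ge3$ and $s\in\mathbb N$ it is NP-hard to distinguish the following two kinds of instances with at most $k$ car types and $q=2$:*

*(i) there is a complete dispatching of slack $s$;*

*(ii) every partial dispatching leaves at least $\gamma'\min\{1,(\log k)/s\}\cdot n$ cars over.*

Proof: Two stars of the same type have distance at least $(g+1)p>s$. Hence every car matches only demands in its own star. If there are at most $(1-\gamma)m$ disjoint triples, Lemma 1 shows that at least $\gamma m/7\ge\gamma n/(63p)$ cars are left over. Finally, $g=\Theta(\log k)$. □

**Corollary 3.** *Let $k\ge3$, $q\ge2$, and let $\varepsilon$ be smaller than a suitable absolute constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a randomized polynomial algorithm which leaves at most $\varepsilon n$ cars over at cost at most $\rho\cdot\mathrm{OPT}_s$ must have $s=\Omega(\varepsilon^{-1}\log k)$ and $\rho=\Omega(\log k)$. For every constant $s$ it is NP-hard to find a complete dispatching on a planar network, even if one of slack $s$ exists.*

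Proof: The bound on $s$ follows from Theorem 2. For the bound on $\rho$, take $p=1$ in the construction. If there are at most $(1-\gamma)m$ disjoint triples, at least $(\gamma/63-\varepsilon)n$ cars travel to other stars, each at cost more than $g$. If there are $m$ disjoint triples, then $\mathrm{OPT}_s\le n$. For the last claim, start from a planar instance and use Lemma 1 with $u=0$. □

Some slack is needed even on the simplest networks. Take $p=1$ and let the timetable consist of one connection from time 0 to time 1 for each incidence. A constant fraction of left-over cars is then NP-hard to avoid, whatever the cost metric is.

## 3. Yard Network Model

Fix an integer $K\ge2$ and put $\Delta=q^2K$. We first bound the number and the size of the demands.

**Lemma 4.** *Let $\mathrm{OPT}_s<\infty$. In polynomial time we can replace the demands by at most $Kn$ demands, each of which holds at most $\Delta$ cars. Every partial dispatching of the new instance is one of the old instance. The new instance has a partial dispatching $\mathcal D^*$ of slack $s$ and cost at most $\mathrm{OPT}_s$ which leaves at most $2n/K$ cars over.*

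Proof: Reduce each $n_j$ to at most $qn$, and split the demand into pieces of size $qK$ and a remainder. In an optimal dispatching of slack $s$, line up the cars of each demand as intervals whose lengths are their valencies. Drop the cars which straddle two pieces. Since valencies are at most $q$, at most $n/K$ cars are dropped.

Now let the cars choose pieces in turn. Each car chooses the $K$ nearest unchosen pieces which it matches with slack $s$ and into which it fits, or all of them if there are fewer. Delete the unchosen pieces.

A car whose piece is deleted has chosen $K$ pieces which are no farther away. If one of them is unused, we move the car there, and otherwise we drop it. At most $n$ pieces are in use and the choices are disjoint, so at most $n/K$ further cars are dropped. □

Let $V$ be the set of cars and demands of the new instance, so that $|V|\le(K+1)n$. We call its members *items* and write $r(u,v)$ for the distance of their locations.

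A *layout* consists of a partition of $V$ into *districts* and a set of *yards*. A yard $h$ is a location together with a *limit* $b_h\ge1$. Several yards may share a location. A yard is *open* to a district $A$ if $|A|\le b_h$. The *weight* of the layout is $W=\sum_h b_h$.

For items in the same district, the *route length* $\ell(u,v)$ is $r(u,v)$. For other pairs it is the minimum of $r(u,h)+r(h,v)$ over the yards open to both districts, and $\infty$ if there is no such yard.

A *plan* for a district $A$ makes the following decisions:

- Each car of $A$ is left over, assigned to a matching demand of $A$, or *delivered* to a yard which is open to $A$ and which the car can reach.
- Each demand of $A$ may *order* cars of allowed types from yards which are open to $A$ and from which it can be reached by its deadline. Its assigned and ordered cars together must fit into it.

The cost of a plan is the total distance of its assignments, deliveries and orders. Its *value* is the number of its assignments and orders. If district sizes are bounded by a constant, there are polynomially many plans.

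For each yard $h$ and type $t$ we form a list. It contains the cars $i$ which can be delivered and the demands $j$ which can order. It is sorted by $a_i(h)$ and $z_j(h)$, with cars first in case of a tie. Thus a car is in time for every demand behind it in the list.

The linear program $LP(\Lambda)$ has a variable $y_{A,P}\ge0$ for each district $A$ and plan $P$. Deliveries, orders, value and cost are weighted by $y$. The program minimizes the cost $c(y)$ subject to

$$\sum\nolimits_P y_{A,P}=1\qquad\text{for every district }A, \tag{2}$$

$$\text{orders}\le\text{deliveries}\qquad\text{in every prefix of every list}, \tag{3}$$

$$\text{value}\ge n-\Lambda. \tag{4}$$

**Lemma 5.** *Let $\mathcal D$ be a partial dispatching of slack $s$ which leaves at most $\Lambda$ cars over and satisfies $\ell(i,j)\le s\cdot r(i,j)$ for all its trips. Then $LP(\Lambda)$ has a solution of cost $\sum_{(i,j)\in\mathcal D}\ell(i,j)$.*

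Proof: Keep the trips inside districts. Replace each other trip by a delivery and an order at the yard which attains $\ell(i,j)$. By (1), the delivery precedes the order in its list, so (3) holds. □

The timetable enters only through the constraints (3) and the choice of plans. We replace (3) by a few equations, in the spirit of the grouping technique for bin packing [13], and then count the fractional parts of a basic solution as in [15].

**Theorem 6.** *Consider a layout of weight $W$ whose districts have at most $M$ items, where $M$ is constant. From a solution $y$ of $LP(\Lambda)$ we can compute in polynomial time a partial dispatching of cost at most $c(y)$ which leaves over at most*

$$\Lambda+\Delta M+4n/K+4kK\Delta W \tag{5}$$

*cars.*

Proof: The *mass* of a list entry is its amount of deliveries or orders under $y$. It is at most $\Delta$. There are at most $n$ deliveries, so by (3) all lists together have mass at most $2n$.

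Put $m_h=K\Delta b_h$. Cut each list of yard $h$ into consecutive segments of mass at most $m_h+\Delta$, all but the last of mass at least $m_h$. Consider the system consisting of nonnegativity, (2), and the following *side equations*: the total value, the deliveries in each segment and the orders in each segment are the same as under $y$. Let $y'$ be a cheapest basic solution. Then $c(y')\le c(y)$.

Call a district *fractional* if $y'$ is positive on at least two of its plans. For each fractional district take the difference of two such columns. These differences vanish in the rows (2), and they are linearly independent because $y'$ is basic. So they have a nonsingular square submatrix in the side equations.

A nonzero term of its determinant assigns to each fractional district its own side equation, in which that district occurs. If the equation belongs to yard $h$, the district has at most $b_h$ items. With $\mu_h$ the total mass at $h$, we get

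$$\sum_{A\text{ fractional}}|A|\le M+\sum_h2b_h\Big(\frac{\mu_h}{m_h}+k\Big)\le M+\frac{4n}{K\Delta}+2kW. \tag{6}$$

Discard the fractional districts and carry out the plans of the others. Scan each list and fill each order by an unused earlier delivery, if there is one. Unused cars remain where they were supplied. The result is a partial dispatching, and by the triangle inequality it costs at most $c(y')$.

The number of unfilled orders in a list is the largest excess of orders over deliveries in a prefix. Under $y'$, (3) still holds at the end of each segment, so this excess is at most $m_h+\Delta$. Discarding districts increases it by at most their deliveries to the list.

A discarded district loses value at most $\Delta$ per demand and at most one delivery per car. Hence the number of disposed cars is at least

$$n-\Lambda-\Delta\sum_{A\text{ fractional}}|A|-k\sum_h(m_h+\Delta).$$

The last sum is at most $2K\Delta W$. Together with (6) this gives (5). □

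It remains to find layouts of small weight with short routes. This is a question about the metric alone.

## 4. Approximate Dispatchings for Arbitrary Metrics

Random partitions of a general metric lose a factor $\log|V|$, because balls may grow quickly. We avoid this loss by forming districts only where balls grow slowly. Where they grow quickly, there are enough items nearby to pay for a yard. The construction uses exponential radii [3], local growth rates [1] and density nets [4].

Let $G\ge2$ be an integer, $\Gamma=G^4$ and $\lambda=8\ln G$. If $|V|\le\Gamma^{G^2}$, we use a single district. Otherwise we draw $M$ uniformly from $\{\Gamma,\Gamma^2,\dots,\Gamma^{G^2}\}$.

Let $B(u,x)$ be the set of items within distance $x$ of $u$. The *scales* are the powers of two from $x_{\min}$ upwards, where $160x_{\min}$ is less than every positive distance. An item $w$ is *admissible* at scale $x$ if

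$$|B(w,5x)|\le\min\{M,\ \Gamma\,|B(w,x/2)|\}. \tag{7}$$

Since $|V|>M$, no item is admissible at a scale above the diameter. Hence Algorithm 1 runs in polynomial time.

**Algorithm 1** Layout Construction

1. Declare all items free.
2. For each scale $x$ in decreasing order, repeat the following *step* while some free item $w$ is admissible at scale $x$. Draw $E$ from the exponential distribution with rate $\lambda$. Let the free items in $B(w,(1+\min\{E,1\})x)$ form a district with *centre* $w$. They are no longer free.
3. Make each remaining item a district of its own.
4. For each power of two $N$ with $\Gamma/2\le N\le\min\{\Gamma M,|V|\}$, take around each item the smallest ball with at least $N$ items. Scan these balls by increasing radius and keep each one that is disjoint from those kept before for this $N$. Place a yard of limit $2N/\Gamma$ at the centre of each kept ball.

**Lemma 7.** *The districts have at most $\Gamma^{G^2}$ items and the weight is $O(|V|/G)$. For every pair $u,v\in V$ there is an event $F$ with*

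$$\Pr[F]=O(1/G)\qquad\text{and}\qquad \mathbb E\big[\ell(u,v)\cdot\mathbf 1_{\text{not }F}\big]=O(\log G)\cdot r(u,v).$$

*All hidden constants are absolute.*

Proof: By (7), every district has at most $M$ items. For each $N$ there are at most $|V|/N$ yards, and there are $O(G^2\log G)$ values of $N$. So the weight is $O(G^2\log G)\cdot|V|/\Gamma=O(|V|/G)$. The scan also guarantees, for each $N$ used in line 4,

$$|B(u,x)|\ge N\ \Longrightarrow\ \text{a yard of limit }2N/\Gamma\text{ lies within distance }2x\text{ of }u. \tag{8}$$

*Few steps come near an item.* A step with centre $w$ and scale $x$ is *near* $u$ if $r(w,u)\le2x$. Its *core* is $B(w,x/2)$. Every later centre has distance more than $x$ from $w$ and scale at most $x$, so all cores are disjoint.

Group the steps near $u$ by $\lfloor\log_2|B(w,5x)|\rfloor$, and let $(w,x)$ be the first step of a group. All cores of the group lie in $B(w,5x)$, and by (7) each has at least $|B(w,5x)|/(2\Gamma)$ items. So at most $2\Gamma(1+\log_2M)=O(G^6\log G)$ steps are near $u$.

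*Pairs are rarely split.* Write $r=r(u,v)$. The *first* step for the pair is the earliest one which takes $u$ or $v$. It *splits* the pair if it takes exactly one of them and has $E<1$. Condition on the history before a step of scale $x$ at which both items are free. Their distances from the centre differ by at most $r$, and $E$ is memoryless. Hence

$$\Pr[\text{this step splits the pair}]\le\frac{\lambda r}{x}\,\Pr[\text{this step is the first}]. \tag{9}$$

Let $x_0$ be the smallest scale which is at least $r$. Let $F$ be the union of the following events:

(a) $M<|B(u,80x)|<\Gamma M$ for some scale $x\in[x_0,\lambda Gx_0]$;

(b) some step near $u$ or $v$ has $E\ge1$;

(c) the pair is split at a scale above $\lambda Gx_0$.

Event (a) involves $O(\log G)$ scales, each of which excludes at most one of the $G^2$ values of $M$. Event (b) has probability $O(G^6\log G)\cdot e^{-\lambda}$. At most one step is the first, so by (9) event (c) has probability at most $1/G$. Thus $\Pr[F]=O(1/G)$.

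*Separated pairs have a yard nearby.* Suppose that $F$ does not occur and that $u$ and $v$ lie in different districts. Let $x$ be the larger of $x_0$ and the scale of the first step, and $x=x_0$ if there is no first step. If $x>x_0$, the pair is split at scale $x$ because (b) fails. As (c) fails, we always have $x\le\lambda Gx_0$.

Both districts have diameter at most $4x$, so they lie in $B(u,8x)$. The item $u$ was still free after scale $16x$ and is therefore not admissible at that scale:

$$|B(u,80x)|>\min\{M,\ \Gamma\,|B(u,8x)|\}.$$

If $|B(u,80x)|\le M$, both districts have fewer than $|B(u,80x)|/\Gamma$ items. Otherwise $|B(u,80x)|\ge\Gamma M$, because (a) fails. In either case both districts have at most $N^*/\Gamma$ items, where $N^*=\min\{|B(u,80x)|,\Gamma M\}$.

Apply (8) to the largest power of two $N\le N^*$. It yields a yard within distance $160x$ of $u$ which is open to both districts. Hence $\ell(u,v)\le r+320x$.

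If $r=0$, the pair is never split. Then $x=x_{\min}$, and the yard has distance zero from $u$. If $r>0$, then $x_0<2r$. Multiplying (9) by the scale and summing over the steps bounds the expectation in the lemma by $r+320(2r+\lambda r)$. □

**Theorem 8.** *There is an absolute constant $C$ with the following property. Fix $k$, $q$ and $0<\varepsilon\le\frac12$, and let $L=C\log(kq/\varepsilon)$ and $s=L/\varepsilon$. There is a randomized polynomial algorithm which, for every metric and every timetable with $\mathrm{OPT}_s<\infty$, returns with probability at least $\frac12$ a partial dispatching that leaves at most $\varepsilon n$ cars over and costs at most $L\cdot\mathrm{OPT}_s$.*

Proof: Let $K=\lceil C'/\varepsilon\rceil$ for a large absolute constant $C'$, and let $G=k\Delta K^3$. Then $\log G=O(\log(kq/\varepsilon))$, and $s\ge K\log G$ if $C$ is large enough. If $n$ is less than the constant $K\Delta\Gamma^{G^2}$, we try all assignments. Otherwise we apply Lemma 4 and construct the layout of Lemma 7.

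Delete from $\mathcal D^*$ every trip $(i,j)$ for which $F$ occurs or $\ell(i,j)>s\cdot r(i,j)$. By Lemma 7 and Markov's inequality, a trip is deleted with probability $O(1/G)+O(\log G)/s=O(1/K)$. The remaining trips have expected total route length $O(\log G)\cdot\mathrm{OPT}_s$.

We apply Markov's inequality to both quantities. For an absolute constant $C_0$, with probability at least $\frac12$, at most $C_0n/K$ trips are deleted and the total route length is at most $C_0\log G\cdot\mathrm{OPT}_s$. In this case, by Lemma 5, $LP(\Lambda)$ with $\Lambda=(C_0+2)n/K$ has a solution of at most this cost.

The algorithm solves this program and applies Theorem 6. Since $W=O(Kn/G)$ and $n\ge K\Delta\Gamma^{G^2}$, every term of (5) is $O(n/K)$ with an absolute constant. For large $C'$ their sum is at most $\varepsilon n$. □

By Corollary 3, for $k\ge3$, $q\ge2$ and small $\varepsilon$, both the slack and the cost factor are optimal up to a constant factor whenever $q$ and $1/\varepsilon$ are bounded by a fixed power of $k$. For fixed $k\ge3$ and $q\ge2$, the slack is optimal up to a factor $O(\log(1/\varepsilon))$. We do not know whether this factor is needed, and our lower bounds do not cover two car types.

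## 5. Approximate Dispatchings for Rail Networks

We now assume that $(X,r)$ has bounded doubling dimension, or that it is the shortest path metric of a given graph on $X$ which excludes a fixed minor. The first case includes Euclidean distances on a map and the second includes planar networks.

In both cases there is a constant $\beta\ge1$ for which we can sample, in polynomial time, nested partitions $\mathcal P_j$ of $X$ into *clusters* of diameter at most $2^j$ with the following properties.

- *Doubling case* [18]. Two locations at distance $r$ are separated by $\mathcal P_j$ with probability at most $\beta r/2^j$. Each cluster of $\mathcal P_j$ contains at most $\beta$ clusters of $\mathcal P_{j-1}$.
- *Minor-free case.* An edge of length $r$ is cut by $\mathcal P_j$ with probability at most $\beta r/2^j$, and all clusters are connected. A single partition with this diameter and cutting probability is given in [9, 14]. We intersect it with those of all higher levels and pass to connected components, which at most doubles the bound on the probability.

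We also use the following result of [6]. The edges of a graph which excludes a fixed minor can be partitioned in polynomial time into any given number $p\ge2$ of classes, such that deleting any one class leaves treewidth $O(p)$. The random choices below are instances of Baker's shifting technique [2].

**Lemma 9.** *For fixed $K$ and $G$ we can sample in polynomial time a layout of weight at most $|V|/G$, with districts of bounded size, such that each pair of items satisfies $\ell(u,v)\le(1+2/K)\,r(u,v)$ with probability at least $1-4/K$.*

Proof: Let $\pi=\lceil K\log_2(4\beta K^2)\rceil$. Keep only the levels $j$ in a random residue class modulo $\pi$. Only polynomially many levels are needed below. We extend the hierarchy far enough by singletons at the bottom and by $\{X\}$ at the top.

*An auxiliary graph.* The nodes of $H$ are the items and the clusters of the kept levels. Join each item to the lowest cluster containing its location, and each cluster to its parent at the next kept level. In the doubling case, also join all siblings. In the minor-free case, join siblings which are adjacent in the network. The graph on the children of a cluster is then a minor of the network. We split its edges into $2^\pi$ classes by [6] and delete a random class.

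In both cases $H$ is glued together at single nodes from graphs of bounded treewidth. So its treewidth is at most a constant $\tau$.

*Good walks.* Let $r=r(u,v)$. Call a walk from $u$ to $v$ in $H$ *good* if each inner node is a cluster of diameter at most $r/K$ which contains a location $h$ with $r(u,h)+r(h,v)=r$. For $r=0$ there is a good walk through the lowest cluster.

Let $r>0$. With probability at least $1-1/K$ there are consecutive kept levels $j$ and $j+\pi$ with

$$2^j\le r/K\qquad\text{and}\qquad2^{j+\pi}\ge\beta Kr.$$

In the doubling case, $u$ and $v$ then share a cluster of level $j+\pi$, except with probability $1/K$. We walk from $u$ up to level $j$, use at most one sibling edge, and walk down to $v$.

In the minor-free case, fix a shortest path between the locations of $u$ and $v$. It lies in one cluster of level $j+\pi$, except with probability $1/K$. The expected number of its edges cut at level $j$ is at most $\beta r/2^j\le2^\pi/K$. So one of the corresponding sibling edges is deleted with probability at most $1/K$. Otherwise we can follow the path at level $j$.

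Thus a good walk exists with probability at least $1-3/K$.

*Districts and yards.* For $i=1,\dots,K$ let $N_i=(2(\tau+1)G)^i$. We choose a set $Z_i$ of at most $(\tau+1)|V|/N_i$ clusters such that each component of $H-Z_i$ has at most $N_i$ items. To find it, take a rooted tree decomposition of the cluster nodes, each weighted by the number of items joined to it. Repeatedly put into $Z_i$ a lowest bag whose subtree has remaining weight above $N_i$, and remove the nodes of this subtree.

Draw $i$ uniformly from $\{1,\dots,K\}$. The districts are the item sets of the components of $H-Z_i$. We place one yard of limit $N_i$ in each cluster of $Z_{i+1}\cup\dots\cup Z_K$. The weight is at most $N_i\cdot2(\tau+1)|V|/N_{i+1}=|V|/G$ for $i<K$, and zero for $i=K$.

Fix a good walk before $i$ is drawn. Let $i^*$ be the largest index such that the walk meets $Z_{i^*}$, and $i^*=0$ if there is none. If $i>i^*$, then $u$ and $v$ lie in the same district. If $i<i^*$, a cluster of the walk contains a yard, which is open to all districts, and so $\ell(u,v)\le r+2r/K$. The remaining case $i=i^*$ has probability at most $1/K$. □

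**Theorem 10.** *Fix $k$, $q$, $0<\varepsilon\le\frac12$, and either an excluded minor or a bound on the doubling dimension. There is a randomized polynomial algorithm which, for every such network and every timetable with $\mathrm{OPT}_{1+\varepsilon}<\infty$, returns with probability at least $\frac12$ a partial dispatching that leaves at most $\varepsilon n$ cars over and costs at most $(1+\varepsilon)\,\mathrm{OPT}_{1+\varepsilon}$.*

Proof: Let $K=\lceil21/\varepsilon\rceil$ and $G=k\Delta K^3$, and let $M$ be the bound on the district size in Lemma 9. If $n<K\Delta M$, we try all assignments. Otherwise we apply Lemma 4 with $s=1+\varepsilon$ and then Lemma 9.

With probability at least $\frac12$, at most $8n/K$ trips of $\mathcal D^*$ have $\ell(i,j)>(1+2/K)\,r(i,j)$. In this case Lemma 5, applied to the other trips, gives a solution of $LP(10n/K)$ of cost at most $(1+\varepsilon)\,\mathrm{OPT}_{1+\varepsilon}$.

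We round an optimal solution by Theorem 6. Since $W\le(K+1)n/G$, the bound (5) is at most $(10+1+4+6)\,n/K\le\varepsilon n$. □

Section 2 shows that neither relaxation can be removed from Theorem 10. On planar networks no constant slack allows us to dispose all cars, and without slack a constant fraction of them is lost.

[1] I. Abraham, Y. Bartal and O. Neiman, "Advances in metric embedding theory." Advances in Mathematics 228, 3026–3126, 2011.

[2] B.S. Baker, "Approximation algorithms for NP-complete problems on planar graphs." Journal of the ACM 41, 153–180, 1994.

[3] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications." Proc. FOCS, 1996.

[4] T-H.H. Chan, M. Dinitz and A. Gupta, "Spanners with slack." Proc. ESA, 2006.

[5] V. Cohen-Addad, "Approximation schemes for capacitated clustering in doubling metrics." arXiv:1812.07721, 2018.

[6] E.D. Demaine, M. Hajiaghayi and K. Kawarabayashi, "Algorithmic graph minor theory: decomposition, approximation, and coloring." Proc. FOCS, 2005.

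[7] M.E. Dyer and A.M. Frieze, "Planar 3DM is NP-complete." Journal of Algorithms 7, 174–184, 1986.

[8] B. Engels and R. Schrader, "A generalized flow network for freight car dispatching." Preprint, University of Cologne. Revised as "Freight car dispatching with generalized flows," Networks 66, 33–39, 2015.

[9] J. Fakcharoenphol and K. Talwar, "An improved decomposition theorem for graphs excluding a fixed minor." Proc. APPROX, 2003.

[10] G.N. Frederickson and B. Wittman, "Speedup in the traveling repairman problem with constrained time windows." arXiv:1101.3960, 2011.

[11] R. Hemmecke, S. Onn and R. Weismantel, "Multicommodity flow in polynomial time." arXiv:0906.5106, 2009.

[12] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance." Journal of the ACM 47, 617–643, 2000.

[13] N. Karmarkar and R.M. Karp, "An efficient approximation scheme for the one-dimensional bin-packing problem." Proc. FOCS, 1982.

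[14] P. Klein, S.A. Plotkin and S. Rao, "Excluded minors, network decomposition, and multicommodity flow." Proc. STOC, 1993.

[15] J.K. Lenstra, D.B. Shmoys and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines." Mathematical Programming 46, 259–271, 1990.

[16] E. Petrank, "The hardness of approximation: gap location." Computational Complexity 4, 133–157, 1994.

[17] D.B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem." Mathematical Programming 62, 461–474, 1993.

[18] K. Talwar, "Bypassing the embedding: algorithms for low dimensional metrics." Proc. STOC, 2004.
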